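# Online Maximization of Non-Decomposable Utilities on Arbitrary Streams: Few Test Sizes Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online classification evaluated by a function of the confusion matrix, such as the F-measure, without assuming independent data. On arbitrary sequences, vanishing regret is known to be impossible. We show that this impossibility is confined to few test sizes. Call an octave $(2^{k-1},2^k]$ *$\varepsilon$-hard* for a stream if, for some size in it, the regret averaged over all test windows of that size exceeds $\varepsilon$. For every Lipschitz utility, we give an algorithm with $\tilde O(\varepsilon^{-2})$ hard octaves on every stream, however long. For concave and linear-fractional utilities, the number is $O(\varepsilon^{-1}\log(1/\varepsilon))$. The first bound is tight up to logarithms. The second is tight up to constants already for the regularized F-measure, whose minimax regret at a log-uniform test size below $T$ is $\Theta(\log\log T/\log T)$. The results hold against the Expected Test Utility benchmark. They also hold, with arbitrary labels and no probability estimator, against any class of finite Littlestone dimension.

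## 1 Introduction

A classifier running on a stream is usually assessed period by period, for instance by its F-measure over a day or a month. The score depends on the confusion matrix of the whole period, so the right decision for the first example depends on examples that have not yet arrived. Kotłowski et al. [2026] measure the resulting loss against the *Expected Test Utility* (ETU) benchmark, which sees all inputs of the period in advance. For i.i.d. data, they bound this regret for smooth concave and for linear-fractional (LF) utilities.

Real streams drift, repeat and come in bursts, and for arbitrary inputs the known answer is negative. Kotłowski et al. [2024, Appendix C] give a metric for which no algorithm has vanishing regret, even with exact conditional probabilities. They conclude that a stochastic mechanism seems necessary.

Their counterexample is built for one test size: the inputs change halfway through the period. If it is repeated, it looks constant through most short windows and homogeneous through long ones. We therefore ask whether a single stream can be hard at all test sizes. It cannot, and we determine how many sizes it can spoil. The benchmark is not weakened. In each window the learner starts afresh, predicts every example, and faces the hindsight optimum for that window.

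**Our contribution.** The worst-case number of $\varepsilon$-hard octaves depends on $\varepsilon$ as follows.

| Utilities | Upper bound | Lower bound |
|---|---|---|
| Concave | $\varepsilon^{-1}\log(1/\varepsilon)$ | $\varepsilon^{-1}\log(1/\varepsilon)$, with $\tilde O(1/\varepsilon)$ classes |
| Linear-fractional | $\varepsilon^{-1}\log(1/\varepsilon)$ | $\varepsilon^{-1}\log(1/\varepsilon)$, for the binary F-measure |
| Lipschitz | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-2}/\log(1/\varepsilon)$, with two classes |

The upper bounds involve no stream length, mixing time or variation budget. For smooth concave and LF utilities, the ETU algorithms have no parameters, and with exact probabilities they are no-regret on every stationary process. When labels are observed, the probability estimator can be removed as well.

The starting point is the observation of Kotłowski et al. [2026] that the optimal value of a concave utility is concave in the input distribution. It implies that the hindsight value grows as the test size doubles. We show that regret at any size must be paid for by this growth, which totals at most one. LF utilities have no such monotonicity, and for them we use a local-time inequality.

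**Related work.** Impossibility results for global objectives on adversarial data also appear in Mannor et al. [2009] and Immorlica et al. [2022]. Positive results restrict the data, for example to mixing or periodic inputs [Balseiro et al., 2023], or restrict the comparator to be balanced over short windows [Neely, 2010, Liakopoulos et al., 2019, Braverman et al., 2025].

The principle that a bounded sequence is regular at most scales underlies selective prediction [Drucker, 2013, Qiao and Valiant, 2019] and the local repetition lemma of Feige et al. [2017]. Closest in technique is the work of Qiao and Valiant [2021]. They telescope over scales to obtain excess risk $O(\log\log T/\log T)$ for a decomposable loss, when the learner chooses a window and holds one model on it. Our concave bound combines their telescoping with a short-window comparison in the style of Neely. Our general bound uses the familiar entropy-increment argument. The LF analysis needs a different tool, a discrete relative of the inequality of Barlow and Yor [1981]. To remove the estimator, we use standard ideas from online calibration and omniprediction [Foster and Vohra, 1998, Garg et al., 2024, Okoroafor et al., 2025].

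## 2 Problem setup

Labels and predictions lie in $\mathcal Y\subseteq\{0,1\}^m$, which consists of the one-hot vectors (multi-class) or of all vectors (multi-label). The single-example confusion matrix $C(y,z)$ is $yz^\top$ in the first case. In the second, it consists of the $m$ binary confusion matrices, divided by $m$. It has $d\le\max(m^2,4m)$ entries, which sum to one. It is affine in $y$, so $C(p,z)$ is defined for $p\in\mathcal P=\operatorname{conv}\mathcal Y$.

Let $\mathcal C$ be the convex hull of these matrices, and let $C(y^n,z^n)=\frac1n\sum_tC(y_t,z_t)$. We write $\|\cdot\|$ for the entrywise $\ell_1$ norm, in which $\mathcal C$ has diameter at most 2. On $\mathcal P$ we use the distance $|p-q|=\|C(p,z)-C(q,z)\|$, which does not depend on $z$. For $\theta\le1$, $\mathcal P$ has a $\theta$-net $\mathcal G_\theta$ of size at most $(3/\theta)^m$. The letter $c$ denotes positive absolute constants, and $\log$ has base 2.

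**Utility metrics.** A utility $\psi:\mathcal C\to[0,1]$ is assumed $L$-Lipschitz, with $L\ge1$. It is *$M$-smooth* if $\|\nabla\psi(C)-\nabla\psi(C')\|_{\max}\le M\|C-C'\|$. It is *linear-fractional* if $\psi=N/D$, where $N$ and $D$ are linear with coefficients in $[-1,1]$, and $0\le N\le D$ and $0<\gamma\le D\le1$ on $\mathcal C$. In that case we may take $L=2/\gamma$.

**Streams.** A stream is any stationary process $(x_t,y_t)_{t\ge1}$, not necessarily ergodic. At round $t$ the learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$.

Stationarity covers individual sequences. Any finite sequence, extended periodically and started at a uniformly random position, is stationary. Expected regret at size $n$ is then the average regret over all cyclic windows of length $n$.

**ETU and agnostic regret.** In the *ETU setting*, labels are independent given the inputs, with means $\eta(x_t)$. The learner has a fixed conditional probability estimator (CPE) $\hat\eta$, with error $\mathrm{Err}=\mathbb E|\hat\eta(x_1)-\eta(x_1)|$. The regret is
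$$R_n^{\rm ETU}=\mathbb E\max_{z^n}\mathbb E_{y^n|x^n}\psi(C(y^n,z^n))-\mathbb E\psi(C(y^n,\hat y^n)).$$

In the *agnostic setting*, labels are arbitrary and there is no CPE. Let $\mathcal H$ be a class of classifiers with Littlestone dimension $d_{\mathcal H}<\infty$. The learner competes with the best mixture in hindsight:
$$R_n^{\mathcal H}=\mathbb E\max\big\{\psi(C):C\in\operatorname{conv}\{C(y^n,h(x^n)):h\in\mathcal H\}\big\}-\mathbb E\psi(C(y^n,\hat y^n)).$$

In either setting, put $\bar R_k=\max_{2^{k-1}<n\le2^k}R_n$ for $k\ge1$. Octave $k$ is *$\varepsilon$-hard* if $\bar R_k>\varepsilon$. Throughout, $0<\varepsilon\le1/2$.

**Theorem 2.1 (Few octaves are hard).** *Put $k_0=\log(mL/\varepsilon)$ in the ETU setting with an exact CPE, and $k_0=m\log(L/\varepsilon)+\log(1+d_{\mathcal H})$ in the agnostic setting. There is an algorithm for which every stream has at most $c(k_0+k_1)$ $\varepsilon$-hard octaves, where*
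$$k_1=\begin{cases}\varepsilon^{-1}\log(mL/\varepsilon)&\text{for concave }\psi,\\ \gamma^{-2}\varepsilon^{-1}\log(1/(\gamma\varepsilon))&\text{for linear-fractional }\psi,\\ mL^2\varepsilon^{-2}\log^2(L/\varepsilon)&\text{for every }\psi.\end{cases}$$
*Moreover, for a fixed concave or LF utility and every $K\ge2$, some algorithm has $\frac1K\sum_{k\le K}\bar R_k=O(\log K/K)$ uniformly over streams. An inexact CPE adds $2L\,\mathrm{Err}$ to the hardness threshold and to this average.*

**The decision layer.** Both settings reduce to one game. Let $\mu_1,\mu_2,\dots$ be a stationary sequence of finitely supported probability measures on $\mathcal P$. Write $\mu_I$ for their average over an interval $I$, and put $Q_k=[1,2^k]$. For a randomized rule $h:\mathcal P\to\Delta(\mathcal Y)$, define
$$C_\mu(h)=\mathbb E_{p\sim\mu,\,z\sim h(p)}C(p,z),\qquad \mathcal C(\mu)=\{C_\mu(h)\}_h,\qquad V(\mu)=\max_{\mathcal C(\mu)}\psi.$$
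Since $\mathcal C(\mu)=\sum_p\mu(p)\operatorname{conv}\{C(p,z)\}_z$, we have
$$\mathcal C(\alpha\mu+(1-\alpha)\mu')=\alpha\,\mathcal C(\mu)+(1-\alpha)\,\mathcal C(\mu').\tag{1}$$

A strategy chooses $h_t$ as a function of $\mu_1,\dots,\mu_{t-1}$ and possibly of $n$. Put
$$\Delta_t=C_{\mu_t}(h_t),\qquad C_n=\frac1n\sum_{t\le n}\Delta_t,\qquad \rho_n=\mathbb E\big[V(\mu_{[1,n]})-\psi(C_n)\big].$$
The bracket is nonnegative by (1). Let $\bar\rho_k$ be the maximum of $\rho_n$ over octave $k$.

**Proposition 2.2 (Reduction to the decision layer).** *Every strategy yields online algorithms such that, for each stream and a stationary sequence $(\mu_t)$ derived from it, the following hold.*

*(a) $R_n^{\rm ETU}\le\rho_n+2L(\mathrm{Err}+\sqrt{d/n})$.*

*(b) Given $\theta\le1/2$, we have $R_n^{\mathcal H}\le\rho_{\lfloor n/B\rfloor}+9L\theta$ for all $n\ge B/\theta$. Here $B$ is a power of two with $\log B\le c\,(m\log(1/\theta)+\log(1+d_{\mathcal H}))$.*

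The upper bounds below concern this game and hold for every stationary $(\mu_t)$. All proofs are in the appendices.

## 3 Concave Utilities

For concave utilities, the label-oblivious OMMA algorithm of Kotłowski et al. [2024] works unchanged.

> **Algorithm 1** OMMA
>
> Choose any $C_0\in\mathcal C$. At round $t$, use $h_t(p)\in\arg\max_z\nabla\psi(C_{t-1})\cdot C(p,z)$.

**Theorem 3.1 (Total regret for concave utilities).** *If $\psi$ is concave and $M$-smooth, OMMA satisfies, for all $\varepsilon$,*
$$\sum_{k\ge1}(\bar\rho_k-\varepsilon)_+\le c\log\frac{1+M}{\varepsilon}.$$
*If $\psi$ is concave and only Lipschitz, OMMA run on an $\varepsilon$-dependent smoothing of $\psi$ satisfies this with right-hand side $c\log(mL/\varepsilon)$.*

OMMA moves slowly, so at size $n$ it nearly earns the hindsight value of much shorter windows. Its regret is therefore at most the growth of that value across nearby octaves, up to a small error. These increments telescope.

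## 4 Linear-Fractional Utilities

For $\psi=N/D$, define the map of Dinkelbach [1967] on an interval $I$:
$$\Phi_I(\lambda)=\mathbb E_{p\sim\mu_I}\max_z\,(N-\lambda D)(C(p,z)).$$
It is linear in $\mu_I$. In $\lambda$ it is convex and piecewise linear, with slopes in $[-1,-\gamma]$, and $|\Phi_I|\le1$ on $[0,1]$. Since $\Phi_I(\lambda)=\max_{C\in\mathcal C(\mu_I)}D(C)(\psi(C)-\lambda)$, its unique root is $V(\mu_I)$. Our algorithm recomputes this root whenever the number of rounds doubles.

> **Algorithm 2** Root doubling
>
> Use any rule at round 1. For $i=0,1,\dots$, let $\lambda_i$ be the root of $\Phi_{Q_i}$.
>
> At rounds $2^i<t\le2^{i+1}$, use $h_t(p)\in\arg\max_z(N-\lambda_iD)(C(p,z))$.

**Theorem 4.1 (Total regret for LF utilities).** *Algorithm 2 satisfies, for all $\varepsilon$,*
$$\sum_{k\ge1}(\bar\rho_k-\varepsilon)_+\le\frac c{\gamma^2}\log\frac1{\gamma\varepsilon}.$$

The algorithm needs none of $n$, $\varepsilon$ and $\gamma$. By convexity of the left-hand side, running it separately on each label gives the same bound for multi-label macro-averages.

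A round contributes regret only if a kink of its Dinkelbach map lies between the root in use and the final root. Summed over test sizes, this measures how much the root moves back and forth across the kink, which is a local time. The kink is random and may be correlated with the path of the root, so we need a bound uniform in its location. Let $[u]_\delta$ denote $u$ clipped to $[-2\delta,2\delta]$.

**Lemma 4.2 (Uniform local time).** *Let $X_0,\dots,X_J:[0,1]\to[-1,1]$ be random 1-Lipschitz functions such that every $(X_j(x))_j$ is a martingale in a common filtration. Write $\mathbb E_j$ for conditional expectation at step $j$. For every $\delta\in\{1,\frac12,\frac14,\dots\}$,*
$$\mathbb E\max_{x\in\delta\mathbb Z\cap[0,1]}\ \frac1\delta\sum_{j<J}\mathbb E_j\big([X_{j+1}(x)]_\delta-[X_j(x)]_\delta\big)^2\le c.$$

A union bound would lose a factor $\log(1/\delta)$. Avoiding this loss is what makes Theorem 4.1 sharp.

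## 5 General Utilities and Lower Bounds

For a general utility, mixing two good rules can give a bad one, so the learner commits to a single rule.

> **Algorithm 3** Observe and commit
>
> Put $\theta=\varepsilon/(16L)$ and $j=\lceil\log(1/\theta)\rceil$, and round all probability vectors to $\mathcal G_\theta$.
>
> For $n$ in octave $k>j$, act arbitrarily for $\ell=2^{k-1-j}$ rounds, and then use a rule that is optimal for the rounded $\mu_{[1,\ell]}$. For $k\le j$, act arbitrarily.

**Theorem 5.1 (All Lipschitz utilities).** *For Algorithm 3, at most $c\,mL^2\varepsilon^{-2}\log^2(L/\varepsilon)$ octaves have $\bar\rho_k>\varepsilon$.*

The lower bounds apply to all randomized algorithms, including those that use past labels and know $n$, $\eta$ and the law of the stream.

**Theorem 5.2 (Lower bounds).** *Fix $\kappa\in(0,1/3]$. For every sufficiently large $K$, every integer $s\ge0$, and each case below, there is a stream on which every algorithm obeys the stated bound at every $n\in[2^sK^2,2^{s+K}]$.*

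*(a) For the regularized F-measure $\psi=2\mathrm{tp}/(2\mathrm{tp}+\mathrm{fp}+\mathrm{fn}+\kappa)$, $R_n^{\rm ETU}\ge c\log K/K$.*

*(b) For some concave 1-Lipschitz utility with $3K+1$ classes, $R_n^{\rm ETU}\ge c\log K/K$.*

*(c) For some binary 1-Lipschitz utility, depending on $K$, $R_n^{\rm ETU}\ge c/\sqrt{K\log K}$.*

*Parts (a) and (c) also hold for $R_n^{\mathcal H}$ with $|\mathcal H|=2$.*

Each stream spoils $K-O(\log K)$ octaves, which gives the lower bounds in the introduction. The shift $s$ shows that these octaves can lie anywhere. With $T=2^K$, Theorems 2.1 and 5.2(a) give the minimax rate $\Theta(\log\log T/\log T)$ for the regularized F-measure at a log-uniform test size, in both settings.

## 6 Conclusion

Independence is not needed for online maximization of non-decomposable metrics at most test sizes. Any stream defeats a suitable learner on only boundedly many octaves, and we have determined that number up to constants for the F-measure and up to logarithms in $\varepsilon$ in general.

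There are limitations. No uniform guarantee holds at a prescribed size, and the average rate is slow; Theorem 5.2 shows that both are unavoidable. We do not claim optimal dependence on $\gamma$ or $m$. Algorithm 3 and the agnostic reduction are not computationally efficient in general. The exact rate for specific non-concave metrics, such as the Matthews coefficient, remains open.

## References

S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 2023.

M. Barlow and M. Yor. (Semi-)martingale inequalities and local times. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1981.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

M. Braverman, J. Liu, J. Mao, J. Schneider, and E. Xue. A new benchmark for online learning with budget-balancing constraints. arXiv:2503.14796, 2025.

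N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. *JMLR*, 2015.

W. Dinkelbach. On nonlinear fractional programming. *Management Science*, 1967.

A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

U. Feige, T. Koren, and M. Tennenholtz. Chasing ghosts: Competing with stateful policies. *SIAM Journal on Computing*, 2017.

D. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 1998.

S. Garg, C. Jung, O. Reingold, and A. Roth. Oracle efficient online multicalibration and omniprediction. *SODA*, 2024.

N. Immorlica, K. Sankararaman, R. Schapire, and A. Slivkins. Adversarial bandits with knapsacks. *Journal of the ACM*, 2022.

W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar, and K. Dembczyński. A general online algorithm for optimizing complex performance metrics. *ICML*, 2024.

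W. Kotłowski, M. Wydmuch, and K. Dembczyński. Online maximization of non-decomposable test and population utilities. *NeurIPS*, 2026.

N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, and P. Mertikopoulos. Cautious regret minimization: Online optimization with long-term budget constraints. *ICML*, 2019.

S. Mannor, J. Tsitsiklis, and J. Y. Yu. Online learning with sample path constraints. *JMLR*, 2009.

M. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. *CDC*, 2010.

P. Okoroafor, R. Kleinberg, and M. Kim. Near-optimal algorithms for omniprediction. arXiv:2501.17205, 2025.

M. Qiao and G. Valiant. A theory of selective prediction. *COLT*, 2019.

M. Qiao and G. Valiant. Exponential weights algorithms for selective learning. *COLT*, 2021.

## A Reduction to the Decision Layer: Proofs

An average of $n$ independent random elements of $\mathcal C$ has expected squared Euclidean deviation at most $1/n$ from its mean. Its expected $\ell_1$ deviation is therefore at most $\sqrt{d/n}$.

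### A.1 The ETU setting

*Proof of Proposition 2.2(a).* Let $\mu_t$ be the point mass at $\hat\eta(x_t)$, and predict $\hat y_t\sim h_t(\hat\eta(x_t))$. Given the inputs, the pairs $(y_t,\hat y_t)$ are independent. Hence
$$\mathbb E\|C(y^n,\hat y^n)-C_n\|\le\mathrm{Err}+\sqrt{d/n}.$$
For the ETU predictions $z^n$, the same bound compares $C(y^n,z^n)$ with $\frac1n\sum_tC(\hat\eta(x_t),z_t)$, which lies in $\mathcal C(\mu_{[1,n]})$ by (1). Lipschitzness gives the claim. □

### A.2 The agnostic setting

We use two known facts.

- For $q$ experts with payoffs in $[-2,2]$, exponential weights has regret at most $\sqrt{8B\ln q}$ over $B$ rounds, on every payoff sequence [Cesa-Bianchi and Lugosi, 2006, Theorem 2.2].
- There is a set of at most $(B|\mathcal Y|+1)^{d_{\mathcal H}}$ predictors, each mapping $x_1,\dots,x_r$ to a label, such that for every $h\in\mathcal H$ and every $x^B$, one of them outputs $h(x_r)$ for all $r\le B$ [Ben-David et al., 2009, Daniely et al., 2015].

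*Proof of Proposition 2.2(b).* We first construct forecasts $p_r\in\mathcal G_\theta$ on a block of $B$ examples. Let $\mathcal E$ contain the predictors above and all maps $\mathcal G_\theta\to\mathcal Y$. Write $e_r(p)$ for the output of $e\in\mathcal E$ at round $r$ if the forecast is $p$. For $e\in\mathcal E$ and $S\in\{\pm1\}^d$, define a test with payoff
$$S\cdot\big(C(y,e_r(p))-C(p,e_r(p))\big)\in[-2,2].$$
Run exponential weights on these $q=2^d|\mathcal E|$ tests.

For any distribution of $y$, a net point nearest to its mean makes every expected payoff at most $\theta$. By the minimax theorem, some distribution of $p$ therefore makes the expected weighted payoff at most $\theta$ for every $y$. Draw $p_r$ from it after seeing $x_r$. Then
$$\xi:=\max_{e\in\mathcal E}\Big\|\frac1B\sum_{r\le B}\big(C(y_r,e_r(p_r))-C(p_r,e_r(p_r))\big)\Big\|$$
satisfies $\mathbb E\xi\le\theta+\sqrt{8\ln q/B}$. Since
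$$\ln q\le d+1+m(3/\theta)^m+d_{\mathcal H}\ln(2^mB+1),$$
a power of two $B$ of the stated size gives $\mathbb E\xi\le2\theta$ and $\sqrt{d/B}\le\theta$.

Restart this forecaster on consecutive blocks with fresh randomness. Let $\mu_t$ be the empirical distribution of the forecasts in block $t$, and let $\xi_t$ be its discrepancy. The sequence $(\mu_t)$ is stationary. In block $t$, predict by independent draws from $h_t(p_r)$.

Suppose first that $n=bB$. Each $h\in\mathcal H$ agrees on each block with a member of $\mathcal E$, so its confusion matrix on block $t$ is within $\xi_t$ of $\mathcal C(\mu_t)$. By (1) and convexity, the expected benchmark is at most $\mathbb EV(\mu_{[1,b]})+2L\theta$.

On $\mathcal G_\theta$, the rule $h_t$ is a mixture of deterministic maps. Given the stream and the forecasts, the learner's expected confusion matrix on block $t$ is thus within $\xi_t$ of $\Delta_t$. Its random draws add at most $\sqrt{d/n}\le\theta$ to the overall expected error. Hence $R_n^{\mathcal H}\le\rho_b+5L\theta$.

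For general $n$, discarding the incomplete block moves every confusion matrix by at most $2B/n\le2\theta$. This adds $4L\theta$. □

### A.3 Proof of Theorem 2.1

Apply Theorem 3.1 or 4.1 with $\varepsilon/4$, or Theorem 5.1 with $\varepsilon/2$. At most $ck_1$ octaves then have $\bar\rho_k>\varepsilon/2$. Proposition 2.2, with $\theta=\varepsilon/(18L)$, adds at most $\varepsilon/2$ outside the first $ck_0$ octaves. The map $n\mapsto\lfloor n/B\rfloor$ sends octave $k$ into octaves $k-\log B-1$ and $k-\log B$, so it at most doubles the count.

For the average, use the sums in Theorems 3.1 and 4.1 with $\varepsilon=1/K$. The reduction adds $O(1/K)$ per octave outside the first $O(\log K)$ octaves, and $\bar R_k\le1$ on those. □

## B Concave Utilities: Proofs

*Proof of Theorem 3.1.* By (1), $V$ is concave. Put $v_n=\mathbb EV(\mu_{[1,n]})\in[0,1]$. Splitting a window into blocks of length $n$ and using stationarity gives
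$$v_{2n}\ge v_n,\qquad v_{n'}\ge v_n-n/n'\quad(n'\ge n).\tag{2}$$

Let $f_t$ be the tangent of $\psi$ at $C_{t-1}$, so that $f_t\ge\psi\ge0$ on $\mathcal C$. Since $C_t=C_{t-1}+(\Delta_t-C_{t-1})/t$, smoothness gives
$$t\psi(C_t)-(t-1)\psi(C_{t-1})\ge f_t(\Delta_t)-2M/t.\tag{3}$$

Fix $\ell\le n$, and let $J_i=((i-1)\ell,i\ell]$ for $i\le b=\lfloor n/\ell\rfloor$. For $t\in J_i$ we have $\|C_{t-1}-C_{(i-1)\ell}\|\le2/i$. Tangents at points a distance $r\le2$ apart differ on $\mathcal C$ by at most $Mr^2/2+2Mr\le3Mr$.

Let $h$ be optimal for $\mu_{J_i}$. Because $\Delta_t$ maximizes $f_t$ over $\mathcal C(\mu_t)$,
$$\frac1\ell\sum_{t\in J_i}f_t(\Delta_t)\ge\frac1\ell\sum_{t\in J_i}f_t(C_{\mu_t}(h))\ge f_{(i-1)\ell+1}(C_{\mu_{J_i}}(h))-\frac{6M}i\ge V(\mu_{J_i})-\frac{6M}i.$$
Sum (3), using $f_t\ge0$ on the leftover rounds. With $H_b$ the $b$-th harmonic number,
$$\mathbb E\psi(C_n)\ge v_\ell-\frac\ell n-\frac{6MH_b}b-\frac{2MH_n}n\ge v_\ell-(1+8M)\frac{H_b}b.$$

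Let $n$ lie in octave $k>j$, and take $\ell=2^{k-1-j}$, so that $b\ge2^j$. Using (2) with $n'=2^{k+j}$,
$$\rho_n\le v_{2^{k+j}}-v_{2^{k-1-j}}+(2+8M)(1+j)2^{-j}.$$
Some $j\le c\log((1+M)/\varepsilon)$ makes the last term at most $\varepsilon$. The differences are nonnegative, and their sum over $k$ is at most $2j+1$. The first $j$ octaves contribute at most $j$.

For non-smooth $\psi$, use the Moreau envelope $\max_{C'\in\mathcal C}\{\psi(C')-\frac M2\|C-C'\|_2^2\}$ with $M=dL^2/\varepsilon$. It is concave and $M$-smooth, and on $\mathcal C$ it lies between $\psi$ and $\min(1,\psi+\varepsilon/2)$. Apply the first part with $\varepsilon/2$. □

## C Linear-Fractional Utilities: Proofs

We prove the local-time inequality, transfer it to stationary sequences, and then bound the regret.

### C.1 Uniform local time

*Proof of Lemma 4.2.* In this proof, $\Delta$ denotes the increment from step $j$ to step $j+1$. Let $\phi_\delta(0)=0$ and $\phi_\delta'(u)=[u]_\delta/(2\delta)$. Then $|u|-\delta\le\phi_\delta(u)\le|u|$. The second derivative is $1/(2\delta)$ on $(-2\delta,2\delta)$ and zero outside, so
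$$\phi_\delta(u')-\phi_\delta(u)-\phi_\delta'(u)(u'-u)\ge\frac{([u']_\delta-[u]_\delta)^2}{4\delta}.$$
Define $A_\delta(x)=\sum_j\mathbb E_j\Delta\phi_\delta(X(x))$. The martingale property gives
$$\sum_j\mathbb E_j(\Delta[X(x)]_\delta)^2\le4\delta A_\delta(x).\tag{4}$$
It suffices to bound $\alpha_\delta=\mathbb E\max_{x\in\delta\mathbb Z\cap[0,1]}A_\delta(x)$. Since $A_\delta(x)\ge0$ and $\mathbb EA_\delta(x)\le1$, we have $\alpha_\delta\le257$ for $\delta\ge2^{-8}$.

For $\delta\le2^{-9}$, we compare consecutive resolutions. Fix $x$ in the $\delta$-grid and $x'$ in the $2\delta$-grid with $|x-x'|\le\delta$. Put $U_j=X_j(x')$ and $Y_j=X_j(x)-X_j(x')$, so that $|Y_j|\le\delta$. On $\mathbb R\times[-\delta,\delta]$, define
$$g(u,y)=\phi_\delta(u+y)-\phi_{2\delta}(u)+y^2/\delta.$$
This function takes values in $[-2\delta,4\delta]$. Also $|\partial_yg|\le3$ and $|\partial_ug|\le2$, with $\partial_ug=0$ for $|u|\ge4\delta$. Along $(U_j,Y_j)$, therefore,
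$$|\Delta g|\le2|\Delta[U]_{2\delta}|+3|\Delta Y|.$$
With $W=\sum_j\mathbb E_j(\Delta Y)^2$, the definition of $g$ and (4) give
$$\sum_j\mathbb E_j\Delta g=A_\delta(x)-A_{2\delta}(x')+\frac W\delta,\qquad\sum_j\mathbb E_j(\Delta g)^2\le64\delta A_{2\delta}(x')+18W.\tag{5}$$

Let $\beta=\delta^{-1/2}$, so that $|\beta\Delta g|\le6\sqrt\delta\le1$. Since $e^{-a}\le1-a+a^2$ on $[-1,1]$,
$$\mathbb E_je^{-\beta\Delta g}\le\exp\big(-\beta\mathbb E_j\Delta g+\beta^2\mathbb E_j(\Delta g)^2\big).$$
Hence $\Gamma_x=\sum_j\big(\mathbb E_j\Delta g-\Delta g-\beta\mathbb E_j(\Delta g)^2\big)$ satisfies $\mathbb Ee^{\beta\Gamma_x}\le1$. The grid has at most $2/\delta$ points, so $\mathbb E\max_x\Gamma_x\le\sqrt\delta\ln(2/\delta)$.

On the other hand, (5), $\sum_j\Delta g\le6\delta$ and $18\beta\le1/\delta$ give
$$\Gamma_x\ge A_\delta(x)-(1+64\sqrt\delta)A_{2\delta}(x')-6\delta.$$
Consequently,
$$\alpha_\delta\le(1+64\sqrt\delta)\,\alpha_{2\delta}+6\delta+\sqrt\delta\ln(2/\delta).$$
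Over dyadic $\delta$, both the product of the multipliers and the sum of the additive terms converge. Thus $\sup_\delta\alpha_\delta\le c$. □

### C.2 From martingales to stationary sequences

Let $\nu_I$ be the second-derivative measure of $\Phi_I$, restricted to $[0,1]$. It is nonnegative, has mass at most one, and is the average of $\nu_{\{t\}}$ over $t\in I$. Put
$$Z_I^\delta(x)=\big[\Phi_I(\delta\lfloor x/\delta\rfloor)\big]_\delta.$$

**Lemma C.1 (Summability over octaves).** *For any dyadic $\delta\le1$ and any integers $n_k\in[2^{k-1},2^k]$,*
$$\sum_{k\ge1}\frac1\delta\,\mathbb E\int\big(Z^\delta_{[1,n_k]}-Z^\delta_{Q_k}\big)^2d\nu_{Q_k}\le c.$$

*Proof.* Fix $K$. We build a deterministic tree of intervals, whose root $Q_K$ is a block of level $K$. A block of level $k\ge1$ has length $2^k$ and is split in two steps.

1. Cut it into its first $n_k$ rounds and the remainder.
2. Cut the first part into one block of level $k-1$, followed by blocks given by the binary expansion of $n_k-2^{k-1}$. Cut the remainder according to the binary expansion of $2^k-n_k$.

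All new blocks have level below $k$. Draw $\tau$ uniformly from $Q_K$, independently of $(\mu_t)$. Let $I_0\supseteq\dots\supseteq I_{2K}=\{\tau\}$ be the nodes containing $\tau$, with the leaf repeated if necessary. Given $(\mu_t)$, we have $\Phi_{I_j}=\mathbb E_j\Phi_{\{\tau\}}$ and $\nu_{I_j}=\mathbb E_j\nu_{\{\tau\}}$.

The function $G_j=\delta^{-1}\mathbb E_j(Z^\delta_{I_{j+1}}-Z^\delta_{I_j})^2$ is known at step $j$. By Lemma 4.2,
$$\mathbb E\sum_j\int G_j\,d\nu_{I_j}=\mathbb E\int\sum_jG_j\,d\nu_{\{\tau\}}\le\mathbb E\max_x\sum_jG_j(x)\le c.\tag{6}$$

Let $\pi_k$ be the probability that the path visits a block of level $k$. Then $\pi_K=1$ and $\pi_k\ge\pi_{k+1}/2$. When a block of level $k+r$ is split, the two expanded numbers sum to $2^{k+r-1}$. Their remainders modulo $2^k$ thus sum to at most $2^k$. So the path jumps from that block to a level below $k$ with probability at most $2^{-r}$, and
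$$1-\pi_k\le\sum_{r\ge1}2^{-r}\pi_{k+r}\le\tfrac12\pi_{k+1}+\tfrac12\le\pi_k+\tfrac12.$$
Hence $\pi_k\ge1/4$.

From a block of level $k$, the path moves to its first $n_k$ rounds with probability at least $1/2$. By stationarity, the left side of (6) is therefore at least one eighth of the sum in the lemma over $k\le K$. Let $K\to\infty$. □

### C.3 Proof of Theorem 4.1

Let $n$ attain $\bar\rho_k$, and let $\lambda=V(\mu_{[1,n]})$. Since $\sum_{t\le n}\Phi_{\{t\}}(\lambda)=0$,
$$nD(C_n)\big(\lambda-\psi(C_n)\big)=\sum_{t\le n}\Big(\Phi_{\{t\}}(\lambda)-(N-\lambda D)(\Delta_t)\Big).\tag{7}$$
The term $t=1$ is at most 2.

For $2^i<t\le2^{i+1}$, the line $x\mapsto(N-xD)(\Delta_t)$ supports $\Phi_{\{t\}}$ at $\lambda_i$. Let $\Lambda_i$ be the closed interval between $\lambda_i$ and $\lambda$. The $t$-th term is at most
$$\int_{\Lambda_i}|\lambda-x|\,d\nu_{\{t\}}(x)\le\frac1\gamma\int_{\Lambda_i}|\Phi_{[1,n]}(x)|\,d\nu_{\{t\}}(x).$$

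For $x\in\Lambda_i$ we have $\Phi_{[1,n]}(x)\Phi_{Q_i}(x)\le0$. Rounding $x$ to the $\delta$-grid changes each factor by at most $\delta$. So $|\Phi_{[1,n]}(x)|\in(3\delta,6\delta]$ implies $|Z^\delta_{[1,n]}(x)-Z^\delta_{Q_i}(x)|\ge\delta$. Letting $\delta$ range over $2^{-1},\dots,2^{-S}$, we obtain on $\Lambda_i$
$$|\Phi_{[1,n]}|\le3\cdot2^{-S}+\sum_\delta\frac6\delta\big(Z^\delta_{[1,n]}-Z^\delta_{Q_i}\big)^2.$$
By Cauchy–Schwarz and $1+\pi^2/6<3$,
$$\big(Z^\delta_{[1,n]}-Z^\delta_{Q_i}\big)^2\le3\big(Z^\delta_{[1,n]}-Z^\delta_{Q_k}\big)^2+3\sum_{q=i+1}^k(k-q+1)^2\big(Z^\delta_{Q_q}-Z^\delta_{Q_{q-1}}\big)^2.$$

Let $a_k^\delta$ and $b_k^\delta$ be the summands of Lemma C.1 when $n_k$ is, respectively, the worst size in octave $k$ and $2^{k-1}$. The $q$-th term above occurs only for $t\in Q_q$, and $\sum_{t\in Q_q}\nu_{\{t\}}=2^q\nu_{Q_q}$. Substitute into (7), and use $D\ge\gamma$ and $n>2^{k-1}$:
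$$\gamma^2\bar\rho_k\le3\cdot2^{-S}+2^{2-k}+36\sum_\delta\Big(a_k^\delta+\sum_{q=1}^k2^{q-k}(k-q+1)^2b_q^\delta\Big).$$
By Lemma C.1 and $\sum_{r\ge0}2^{-r}(r+1)^2=12$, all terms but the first sum over $k$ to at most $cS$. Take $S=\lceil\log(3/(\gamma^2\varepsilon))\rceil$. □

## D General Utilities: Proofs

*Proof of Theorem 5.1.* Rounding costs at most $L\theta$ in the benchmark and $L\theta$ in the learner's utility. From now on, $\mu_t$ denotes the rounded measure. Every rule satisfies $\|C_\mu(h)-C_{\mu'}(h)\|\le\|\mu-\mu'\|_1$, and the first $\ell\le\theta n$ rounds cost at most $2L\theta$. Hence, for $k>j$,
$$\rho_n\le4L\theta+2L\,\mathbb E\|\mu_{[1,\ell]}-\mu_{[1,n]}\|_1.$$

Split $Q_{k+1}$ into blocks $J_1,\dots,J_{2b}$ of length $\ell$, and put
$$\beta_k=\frac1{2b}\sum_{a\le2b}\mathbb E\|\mu_{J_a}-\mu_{Q_{k+1}}\|_1.$$
For $0\le i<b$, stationarity and the triangle inequality give
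$$\mathbb E\|\mu_{J_1}-\mu_{J_{1+i}}\|_1=\frac1b\sum_{a\le b}\mathbb E\|\mu_{J_a}-\mu_{J_{a+i}}\|_1\le4\beta_k.$$
The incomplete block changes $\mu_{[1,n]}$ by at most $2\theta$. So $\bar\rho_k\le8L(\theta+\beta_k)$, and $\bar\rho_k>\varepsilon$ forces $\beta_k>\theta$.

Let $e_k$ be the expected Shannon entropy of $\mu_{Q_k}$. It is nondecreasing in $k$ by concavity and stationarity, and lies in $[0,m\ln(3/\theta)]$. The average of $\mathbb E\,\mathrm{KL}(\mu_{J_a}\|\mu_{Q_{k+1}})$ over $a$ equals $e_{k+1}-e_{k-1-j}$. Pinsker's and Jensen's inequalities give
$$\sum_{k>j}\beta_k^2\le2\sum_{k>j}(e_{k+1}-e_{k-1-j})\le2(j+2)\,m\ln(3/\theta).$$
Thus at most $j+2(j+2)m\theta^{-2}\ln(3/\theta)$ octaves have $\bar\rho_k>\varepsilon$. □

## E Lower Bounds: Proofs

For each level $i\in\{s+1,\dots,s+K\}$, partition the integers into cells of length $2^i$, with an independent uniform offset. All streams below are built from these partitions and are stationary. Fix $n\in[2^sK^2,2^{s+K}]$.

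### E.1 Bursts at every scale

Make each cell *active* independently with probability $p=1/(8K)$, and give it an independent fair sign. Round $t$ is *governed* by the highest-level active cell containing it, if there is one.

Call level $i$ *relevant* if $a_i=2^i/n\in[K^{-1/2},1/8]$. There are at least $\frac12\log K-4$ relevant levels. For each of them, let $E_i$ be the event that exactly one active cell of level at least $i$ meets $[1,n]$, and that this cell has level $i$ and lies in $(n/2,n]$. These events are disjoint. On $E_i$, write $\sigma$ for the sign of that cell.

Given the offsets, at least $1/(2a_i)-2\ge1/(4a_i)$ cells of level $i$ lie in $(n/2,n]$. At most $2/a_i+2K\le4K$ cells of level at least $i$ meet $[1,n]$. Hence $\mathbb P(E_i)\ge\frac p{4a_i}(1-4Kp)=\frac p{8a_i}$, and
$$\sum_{i\text{ relevant}}a_i\,\mathbb P(E_i)\ge c\,\frac{\log K}K.\tag{8}$$

### E.2 The F-measure

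*Proof of Theorem 5.2(a).* Let $\zeta_t$ be the sign of the cell governing $t$, or zero if there is none. Put $w_0=(1+3\kappa)/4$. Given the cells, draw independently $x_t=1$ with probability $w_0+\zeta_t/4\in[0,3/4]$, and $x_t=1/3$ otherwise. Let $\eta(x)=x$.

For the learner and for any input-dependent comparator, $C(y_t,z_t)-C(\eta(x_t),z_t)$ is a martingale difference given the inputs. Replacing labels by their means thus changes expected utilities by $O(n^{-1/2})=O(1/K)$, for fixed $\kappa$. We make this replacement.

Let $w$ be the fraction of rounds with $x_t=1$. Let $u$ be the fraction with $x_t=1/3$ and a positive prediction. Predicting positive on $x_t=1$ can only help, and with that choice the utility equals
$$\frac23+\frac89\cdot\frac{w-w_0}{(1+5w)/3+u+\kappa}.$$
So the optimal prediction on $x_t=1/3$ is negative if $w>w_0$ and positive if $w<w_0$. The comparator uses the appropriate one of these two classifiers. The denominator is at most $7/3$, so the learner's gap is at least $\frac17|w-w_0|$ times the fraction of rounds with $x_t=1/3$ and the wrong prediction.

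Condition on $E_i$. The distinguished cell contributes $\sigma a_i$ to $\frac1n\sum_t\zeta_t$. The cells of lower levels have independent fair signs, so their contribution has second moment at most $\sum_{i'<i}p\,2^{i'}/n\le pa_i$. Therefore
$$\mathbb E\big[(w-w_0-\sigma a_i/4)^2\mid E_i\big]\le\frac{pa_i}{16}+\frac1{4n}.$$
By Chebyshev's inequality, $\sigma(w-w_0)\ge a_i/8$ except with conditional probability $O(K^{-1/2})$.

The inputs and predictions of the first $\lfloor n/2\rfloor\ge n/3$ rounds are independent of $\sigma$ given $E_i$. In each of these rounds, with probability at least $1/8$, the input is $1/3$ and the prediction is wrong for the sign $\sigma$. The conditional expected gap is thus at least
$$\frac17\cdot\frac{a_i}8\Big(\frac1{24}-O(K^{-1/2})\Big)\ge ca_i.$$
The gap is always nonnegative, so (8) gives regret at least $c\log K/K-O(1/K)$. The same bound holds for $R_n^{\mathcal H}$ when $\mathcal H$ consists of the two classifiers above. □

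### E.3 Concave utilities

*Proof of Theorem 5.2(b).* Take a neutral class and three classes $\alpha_i,\beta_i^+,\beta_i^-$ for each level. Let $x_t=y_t$. If $t$ is governed by a cell of level $i$ and sign $\pm$, its class is $\alpha_i$ in the first half of that cell and $\beta_i^\pm$ in the second half. Otherwise it is neutral. With $P(\cdot)$ denoting row sums of $C$, put
$$\psi(C)=1-\sum_i\big|C_{\alpha_i,\beta_i^+}-C_{\alpha_i,\beta_i^-}-P(\beta_i^+)+P(\beta_i^-)\big|.$$
This is concave. Each entry of $C$ occurs at most once, so $\psi$ is 1-Lipschitz with values in $[0,1]$.

The $i$-th penalty depends only on predictions made on class $\alpha_i$, so the benchmark minimizes every penalty separately. On $E_i$ it makes the $i$-th penalty zero. The learner's $i$-th penalty is $|u-\sigma a_i/2|$, where $u$ is determined before $\sigma$ is revealed. Its conditional mean is at least $a_i/2$, and (8) completes the proof. □

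### E.4 Lipschitz utilities

*Proof of Theorem 5.2(c).* Give each cell an independent value uniform on $[-1,1]$, and let $\xi_i(t)$ be the value of the level-$i$ cell containing $t$. Put $\varsigma=1/(4\sqrt{K\ln K})$ and $\tilde x_t=\frac12+\varsigma\sum_i\xi_i(t)$. Let $x_t$ be $\tilde x_t$ clipped to $[0,1]$, and let $\eta(x)=x$. By Hoeffding's inequality, a given round is clipped with probability at most $2K^{-2}$.

With $P=\mathrm{tp}+\mathrm{fn}$, $\hat P=\mathrm{tp}+\mathrm{fp}$ and $\omega=16\pi/\varsigma$, define the 1-Lipschitz utility
$$\psi=\tfrac12+\omega^{-1}\big(\hat P-\tfrac12\big)\sin(\omega P).$$
Let $\bar x$ and $\tilde P$ be the window averages of $x_t$ and $\tilde x_t$. Then $\mathbb E|P-\bar x|$ and $\mathbb E|\bar x-\tilde P|$ are $O(1/K)$. The comparator predicts all ones if $\sin(\omega\bar x)>0$, and all zeros otherwise. Writing $S=\sin(\omega\tilde P)$, with positive and negative parts $S_\pm$, we obtain
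$$R_n\ge\omega^{-1}\,\mathbb E\big[(1-\hat P)S_++\hat PS_-\big]-O(1/K).$$
This holds for ETU regret and against the two constant classifiers.

Given the offsets, choose a cell inside $(n/2,n]$ with length in $(n/16,n/8]$. Condition on all other cells and on the first $\lfloor n/2\rfloor$ rounds. Then $\omega\tilde P$ is uniform on an interval of length in $(2\pi,4\pi]$, so $S_+$ and $S_-$ both have conditional mean at least $1/(2\pi)$. Each of the first $\lfloor n/2\rfloor$ predictions adds $S_+/n$ or $S_-/n$ to the bracket, and all other contributions are nonnegative. Hence, for large $K$,
$$R_n\ge\frac1{6\pi\omega}-O(1/K)\ge\frac c{\sqrt{K\log K}}.\qquad\square$$
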